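# The skew-symmetric solution and the optimal approximate solution of the matrix equation $AXB=C$ in $O(\sqrt n)$ matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration of Huang, Yin and Guo solves $AXB=C$ over skew-symmetric $n\times n$ matrices in finitely many steps, but it can need $n(n-1)/2$ of them. We construct a finite method that uses the same kinds of operations and at most $53\sqrt{r+1}+55$ matrix products, where $r=\max(\operatorname{rank}A,\operatorname{rank}B)\le n$. For arbitrary real data, it decides solvability and returns the least-squares skew-symmetric solution nearest to a given matrix, in particular the least-norm one. For square data, with room for $w$ matrices and $w$ above an absolute constant, $\Theta(\sqrt n+n/w)$ products are necessary and sufficient in the worst case. The lower bound covers every method that builds its matrices from the data and the identity by products, transposes and linear combinations, even if it only has to halve the error. If individual entries may be accessed, the solution costs $O(\max(m,n,p)^\omega)$ rational operations, where $C$ is $m\times p$ and $\omega>2$ is any feasible exponent of matrix multiplication. All results concern exact arithmetic.

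*MSC:* 15A24; 65F45; 68Q25

*Keywords:* Finite termination; Skew-symmetric solution; Least-norm solution; Optimal approximate solution; Lower bound

## 1. Introduction

We write $R^{m\times n}$ for the real $m\times n$ matrices and $SSR^{n\times n}$ for the real skew-symmetric matrices of order $n$. The inner product is $\langle X,Y\rangle=\operatorname{tr}(Y^TX)$, and $\|\cdot\|$ is the Frobenius norm. The column space and null space of $D$ are $R(D)$ and $\ker D$. For a real number $d$, put $d^+=1/d$ if $d\ne0$, and $0^+=0$. The group inverse of a diagonalizable matrix $D=Z\operatorname{diag}(d_i)Z^{-1}$ is $D^\#=Z\operatorname{diag}(d_i^+)Z^{-1}$. For symmetric $D$, this is the Moore–Penrose inverse.

Two problems are studied.

**Problem I.** Given $A\in R^{m\times n}$, $B\in R^{n\times p}$ and $C\in R^{m\times p}$, find $X\in SSR^{n\times n}$ minimizing $\|AXB-C\|$, and decide whether
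$$AXB=C \tag{1}$$
has a skew-symmetric solution.

**Problem II.** Let $S_E$ be the set of minimizers in Problem I. Given $X_0\in R^{n\times n}$, find the matrix $\widehat X\in S_E$ nearest to $X_0$.

When (1) is consistent, $S_E$ is its set of skew-symmetric solutions. The choice $X_0=0$ gives the least-norm solution.

Huang, Yin and Guo [5, Theorems 2.1–2.3] solved the consistent case by an iteration of conjugate gradient type, which also detects inconsistency. It uses four matrix products per step and reaches a solution within $\min(mp,n^2)$ steps. Related iterations for symmetric solutions and symmetric least-squares solutions are due to Peng, Hu and Zhang [14] and Peng [15]. Quadratic growth is unavoidable for unpreconditioned Krylov methods on the normal equation, as Example 1 shows.

For symmetric $X$, Liao and Lei [10] and Deng and Boley [4] gave explicit solutions of Problem II through generalized singular value and canonical correlation decompositions. These decompositions cannot in general be computed by finitely many rational operations. Özdemir and Sarduvan [12] treated both symmetry classes through a vectorized system in $n^2$ unknowns. For more recent work on constrained minimization of $\|AXB-C\|$, see [9,18]. We know of no earlier finite iteration for Problems I and II with a subquadratic bound on the number of matrix products for general square data.

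To compare methods whose steps differ, we count matrix products. A *product method* starts from $A,B,C,X_0$ and identity matrices, and forms transposes, real linear combinations, and products of two available matrices. In our algorithms, as in [5], the coefficients come from inner products by rational operations and zero tests. In our lower bound, they may depend on the data in any way.

The main result, Theorem 3.1, replaces the bound $\min(mp,n^2)$ by $O(\sqrt{r+1})$ and removes the consistency assumption. Here and below,
$$r=\max(\operatorname{rank}A,\operatorname{rank}B)\le\min(n,\max(m,p)).$$
For square data, the order falls from $n^2$ to $\sqrt n$, and this is optimal among product methods.

The method reduces both problems, for all ranks and without any decomposition, to six group inverses and two nonsingular Lyapunov equations. We solve these with classical tools:

- generalized inverses obtained from traces, as in Decell [3];
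- Jameson's polynomial solution of the Sylvester equation [7];
- the grouping of powers due to Paterson and Stockmeyer [13] and Preparata and Sarwate [16].

The lower bound combines the parameter count of [13] with an elementary form of the argument behind Abhyankar's inequality for valuations [1]. The arithmetic bound uses band reduction, after Schönhage [17], and low-rank corrections of Sylvester equations, as in Kressner, Massei and Robol [8]. It avoids the transformation to Frobenius form, for which [11] gives the deterministic bound $O(n^\omega(\log\log n)^2)$.

Sections 2 and 3 solve Problems I and II. Section 4 proves the lower bound. Section 5 shows that, with access to entries, both problems cost no more in order than one square matrix product. Section 6 gives examples. Like the theorems of [5], ours assume that there are no roundoff errors. We make no claim of numerical stability.

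## 2. The solution of Problem I

Fix an integer $s\ge1$. A polynomial $f$ is evaluated at a matrix $D$ as in [13]. Store $D,\dots,D^s$, write $f=\sum_{i=0}^{l}f_i(x)x^{is}$ with $\deg f_i<s$, and iterate
$$V_l=f_l(D),\qquad V_i=V_{i+1}D^s+f_i(D)\quad(i=l-1,\dots,0). \tag{2}$$
Then $V_0=f(D)$. Apart from the stored powers, this takes at most $(\deg f)/s$ products.

If $D$ has positive eigenvalues, $\operatorname{Lyap}(D,H)$ denotes the unique solution $Y$ of $DY+YD^T=H$.

**Algorithm 2.1.** The input $D\in R^{n\times n}$ is diagonalizable with real eigenvalues.

*Step 1:* Store $D,\dots,D^s$. Set $\tau_0=n$, $V=I$, $i=0$.

*Step 2:* Compute $\tau_{is+j}=\langle D^j,V^T\rangle$ for $j=1,\dots,s$.

*Step 3:* If every matrix $(\tau_{a+b})_{a,b=0}^k$ with $2k\le(i+1)s$ is nonsingular, set $V:=VD^s$, $i:=i+1$, and return to Step 2. Otherwise take the first singular one and its null vector $(c_0,\dots,c_k)^T$ with $c_k=1$. Put $\varphi(x)=\sum c_jx^j$.

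*Step 4a (for $D^\#$):* Put $\psi=\varphi/x$ if $\varphi(0)=0$, and $\psi=\varphi$ otherwise. Return $D\,u(D)^2$, where $u(x)=(1-\psi(x)/\psi(0))/x$.

*Step 4b (for $\operatorname{Lyap}(D,H)$):* Working blockwise, compute
$$\varphi\left(\begin{bmatrix}D&H\\0&-D^T\end{bmatrix}\right)=\begin{bmatrix}0&\Phi_1\\0&\Phi_2\end{bmatrix}.$$
Find $\Phi_2^\#$ by Steps 1–4a, and return $-\Phi_1\Phi_2^\#$.

The next algorithm uses Algorithm 2.1 for its group inverses and its Lyapunov equation.

**Algorithm 2.2.**

*Step 1:* Compute
$$M=A^TA,\quad N=BB^T,\quad S=M+N,\quad F=A^TCB^T-(A^TCB^T)^T,$$
$$G_1=S^\#M,\qquad G_2=S^\#N,\qquad H=S^\#FS^\#.$$

*Step 2:* Compute
$$P_1=G_1G_1^\#,\quad P_2=G_2G_2^\#,\quad P=P_1P_2,\quad U=G_1G_2^\#+I-P,\quad L=PG_2^\#.$$

*Step 3:* Compute
$$K=(P_1-P)H(G_2^\#)^T+(P_2-P)H(G_1^\#)^T,$$
$$\overline X=K-PK^T+\operatorname{Lyap}(U,LHL^T).$$

*Step 4:* Return $\overline X$. Declare (1) consistent if and only if $A\overline XB=C$.

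**Lemma 2.1.** *Let $D$ be diagonalizable with exactly $\nu$ distinct eigenvalues, all real. Algorithm 2.1 computes $D^\#$ with at most $s+3\nu/s+1$ products. If the eigenvalues are positive, it computes $\operatorname{Lyap}(D,H)$ with at most $6s+9\nu/s-3$ products. It stores $3s+O(1)$ matrices.*

**Proof.** We have $\tau_j=\operatorname{tr}D^j$. If $d_1,\dots,d_n$ are the eigenvalues and $c(x)=\sum_{j\le k}c_jx^j$ is real, then
$$\sum_{a,b=0}^k c_ac_b\tau_{a+b}=\sum_{i=1}^n c(d_i)^2.$$
So the null vectors in Step 3 are exactly the polynomials of degree at most $k$ that vanish on the spectrum. The first singular matrix has $k=\nu$, and $\varphi$ is the minimal polynomial. Steps 1–3 use at most $s-1+2\nu/s$ products.

The roots of $\varphi$ are simple, so $\psi(0)\ne0$. At each nonzero eigenvalue, $u(d_i)=1/d_i$. Hence $Du(D)^2=D^\#$, at a further cost of at most $\nu/s+2$ products.

For $Y=\operatorname{Lyap}(D,H)$,
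$$\begin{bmatrix}D&H\\0&-D^T\end{bmatrix}
=\begin{bmatrix}I&-Y\\0&I\end{bmatrix}\begin{bmatrix}D&0\\0&-D^T\end{bmatrix}\begin{bmatrix}I&Y\\0&I\end{bmatrix}.$$
It follows that $\Phi_2=\varphi(-D^T)$ and $\Phi_1=-Y\Phi_2$. The matrix $\Phi_2$ is diagonalizable with at most $\nu$ distinct eigenvalues. They are real and nonzero, because all roots of $\varphi$ are positive. Thus Step 4b returns $Y$.

A product of block triangular matrices takes four products of blocks. The total is therefore at most
$$(s-1+2\nu/s)+4(s-1+\nu/s)+(s+3\nu/s+1)+1=6s+9\nu/s-3.$$
Only one table of powers is needed at a time, and it has at most $3s$ blocks. □

Let $\Pi=SS^\#$ be the orthogonal projector onto $R(S)$. The matrix $\Omega=S+I-\Pi$ is positive definite.

**Lemma 2.2.** *There is a nonsingular matrix $Z=(z_1,\dots,z_n)$ such that*
$$Z^T\Omega Z=I,\qquad Z^TMZ=\operatorname{diag}(a_i),\qquad Z^TNZ=\operatorname{diag}(b_i),\qquad a_i,b_i\ge0.$$
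*For each $i$, either $z_i\in R(S)$ and $a_i+b_i=1$, or $z_i\in\ker S$ and $a_i=b_i=0$. With $(f_{ij})=Z^TFZ$,*
$$G_1=Z\operatorname{diag}(a_i)Z^{-1},\quad G_2=Z\operatorname{diag}(b_i)Z^{-1},\quad H=Z(f_{ij})Z^T. \tag{3}$$
*A skew-symmetric matrix $X=Z(x_{ij})Z^T$ belongs to $S_E$ if and only if*
$$(a_ib_j+b_ia_j)x_{ij}=f_{ij}\quad\text{for all }i,j. \tag{4}$$
*Moreover, $f_{ij}=0$ whenever $a_ib_j+b_ia_j=0$.*

**Proof.** On $R(S)$, diagonalize the quadratic form of $M$ in an $S$-orthonormal basis. Append an orthonormal basis of $\ker S=\ker M\cap\ker N$. This gives $Z$. We have $ZZ^T=\Omega^{-1}=S^\#+I-\Pi$, and $I-\Pi$ annihilates $M,N,F$ on both sides. This proves (3).

For skew-symmetric $X$ and $Y$,
$$2\langle AXB-C,AYB\rangle=\langle MXN+NXM-F,Y\rangle.$$
The matrix $MXN+NXM-F$ is skew-symmetric. Hence $X\in S_E$ if and only if
$$MXN+NXM=F. \tag{5}$$
Multiplication by $Z^T$ on the left and $Z$ on the right gives (4). The last assertion follows from $\|Az_i\|^2=a_i$, $\|B^Tz_i\|^2=b_i$ and
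$$f_{ij}=(Az_i)^TC(B^Tz_j)-(Az_j)^TC(B^Tz_i).\qquad\square$$

We call the $x_{ij}$ the *coordinates* of $X$, and put
$$\alpha=\{i:a_i=1\},\qquad\beta=\{i:b_i=1\},\qquad\gamma=\{i:a_ib_i>0\}.$$
The matrix $Z$ is used only in the proofs.

**Theorem 2.1.** *For arbitrary $A,B,C$ and every $s\ge1$, Algorithm 2.2 solves Problem I in exact arithmetic with at most $9s+21(r+1)/s+22$ matrix products.*

**Proof.** By (3), the matrices $P_1-P$, $P_2-P$ and $P$ are diagonal in the basis $Z$. Their diagonals are the indicators of $\alpha$, $\beta$ and $\gamma$. In the same basis, $U$ is diagonal with entries $a_i/b_i$ on $\gamma$ and $1$ elsewhere. So every call to Algorithm 2.1 is valid.

The array $\bar x_{ij}=(a_ib_j+b_ia_j)^+f_{ij}$ is skew-symmetric and solves (4). We check that it gives the coordinates of $\overline X$.

- The matrix $K$ has coordinates $f_{ij}b_j^+=\bar x_{ij}$ for $i\in\alpha$, and $f_{ij}a_j^+=\bar x_{ij}$ for $i\in\beta$. Its other coordinates vanish.
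- Consequently, $-PK^T$ has coordinates $\bar x_{ij}$ for $i\in\gamma$, $j\in\alpha\cup\beta$, and zero elsewhere.
- For $i,j\in\gamma$, the coordinates of the Lyapunov term satisfy $(a_i/b_i+a_j/b_j)y_{ij}=f_{ij}/(b_ib_j)$, so $y_{ij}=\bar x_{ij}$. Its other coordinates vanish.

In every remaining position, $z_i$ or $z_j$ lies in $\ker S$, and $\bar x_{ij}=0$. Thus $\overline X\in S_E$, which also justifies the test in Step 4.

The matrix $S$ has at most $2r+1$ distinct eigenvalues, and each of $G_1,G_2,U$ has at most $r+1$. By Lemma 2.1, the four calls cost at most $9s+21(r+1)/s$ products. The four steps contain $8+5+7+2=22$ other products. □

## 3. The solution of Problem II

Put $\mathcal N=\{X\in SSR^{n\times n}:AXB=0\}$, so that $S_E=\overline X+\mathcal N$. As in [5], the symmetric part of $X_0$ does not affect the minimizer. It remains to project
$$W=\tfrac12(X_0-X_0^T)-\overline X$$
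orthogonally onto $\mathcal N$. Since $Z$ need not be orthogonal, this cannot be done by deleting coordinates. One more Lyapunov equation suffices.

**Algorithm 3.1.**

*Step 1:* Run Algorithm 2.2. Form $W$, $\Pi$ and
$$E_1=\Pi-MM^\#,\quad E_2=\Pi-NN^\#,\quad T=E_1E_2E_1,\quad V=(I+T)^\#.$$

*Step 2:* Compute
$$H'=E_1(W-E_2WE_2)E_1,$$
$$W_1=\operatorname{Lyap}(2V-I,\,2VH'V),\qquad W_2=E_2(W-W_1)E_2.$$

*Step 3:* Return $\widehat X=\overline X+(W-\Pi W\Pi)+W_1+W_2$.

**Lemma 3.1.** *The matrices $I+T$ and $2V-I$ are symmetric positive definite, with at most $r+1$ distinct eigenvalues each. The orthogonal projection of $W$ onto $\mathcal N$ is $(W-\Pi W\Pi)+W_1+W_2$.*

**Proof.** The matrices $E_1$ and $E_2$ are the orthogonal projectors onto
$$R(S)\cap\ker M=\operatorname{span}\{z_i:i\in\beta\},\qquad R(S)\cap\ker N=\operatorname{span}\{z_i:i\in\alpha\}.$$
These spaces meet only in $0$, so $\|E_2E_1v\|<\|v\|$ for $v\ne0$. Hence the eigenvalues of $T=(E_2E_1)^T(E_2E_1)$ lie in $[0,1)$. Also $\operatorname{rank}T\le|\beta|\le r$. Since $2V-I=(I-T)(I+T)^{-1}$, the first assertion follows.

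Apply (4) with $C=0$. The coefficient $a_ib_j+b_ia_j$ vanishes exactly when one of $z_i,z_j$ lies in $\ker S$, or $i,j\in\alpha$, or $i,j\in\beta$. Therefore $\mathcal N=\mathcal N_0+\mathcal N_1+\mathcal N_2$, where
$$\mathcal N_0=\{X\in SSR^{n\times n}:\Pi X\Pi=0\},\qquad \mathcal N_j=\{X\in SSR^{n\times n}:X=E_jXE_j\}\quad(j=1,2).$$

Multiplying the Lyapunov equation in Step 2 by $I+T$ on both sides gives
$$W_1-TW_1T=H'. \tag{6}$$
Thus $W_1=\sum_{k\ge0}T^kH'T^k\in\mathcal N_1$. Also $W_2\in\mathcal N_2$ and $W-\Pi W\Pi\in\mathcal N_0$. So the proposed projection lies in $\mathcal N$.

The remainder is $Y=\Pi W\Pi-W_1-W_2$. It satisfies $Y=\Pi Y\Pi$, and the definition of $W_2$ gives $E_2YE_2=0$. Using $W_1=E_1W_1E_1$ and (6), we also get
$$E_1YE_1=H'-W_1+TW_1T=0.$$
Hence $Y$ is orthogonal to $\mathcal N_0$, $\mathcal N_1$ and $\mathcal N_2$. □

**Theorem 3.1.** *For arbitrary $A,B,C,X_0$ and every integer $s\ge1$, Algorithm 3.1 solves Problems I and II in exact arithmetic, with $3s+O(1)$ stored matrices and at most*
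$$18s+\frac{39(r+1)}{s}+37$$
*matrix products. In particular, $s=\lceil\frac32\sqrt{r+1}\,\rceil$ gives at most $53\sqrt{r+1}+55$ products. The choice $s=1$ gives at most $39r+94$ products with a bounded number of stored matrices.*

**Proof.** Correctness follows from Theorem 2.1 and Lemma 3.1. After Algorithm 2.2, there are three group inverses and one Lyapunov equation, each with $\nu\le r+1$. They cost at most $9s+18(r+1)/s$ products. The three steps contain $5+8+2=15$ other products. Adding the bound of Theorem 2.1 completes the proof. □

**Remark 3.1.** The remaining work consists of $O(r+s)$ inner products, transposes, scalings and additions of matrices, and $O((r+1)^3)$ scalar operations for Gaussian elimination in Algorithm 2.1.

**Remark 3.2.** Theorems 2.1 and 3.1 also hold for symmetric $X$, with the same proofs. One changes the minus sign before the transposed term to a plus sign in the definitions of $F$, $\overline X$ and $W$.

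## 4. The optimality of the number of products

Let $n\ge2$, $q=\lfloor n/2\rfloor$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ with $\lambda_i>0$. Consider
$$A=\begin{bmatrix}\Lambda&0\\0&\Lambda\end{bmatrix},\quad J=\begin{bmatrix}0&I_q\\-I_q&0\end{bmatrix},\quad B=I_n,\quad C=AJ,\quad X_0=0. \tag{7}$$
For odd $n$, border $A$ and $J$ with a zero row and column. A skew-symmetric $X$ with $AX=0$ has its first $2q$ rows and columns equal to zero, so $X=0$. Thus $J$ is the only skew-symmetric solution of (1).

Call a matrix *$(k,w)$-computable* if a product method can obtain it from these data with at most $k$ products, never storing more than $w$ matrices besides $I,A,C$. Put
$$d=2\min(k,w)+3,\qquad \mu=(4k+1)d.$$

**Lemma 4.1.** *There is a finite family of polynomials $g(\theta,x)\in\mathbb Z[\theta_1,\dots,\theta_\mu,x]$ with $g(\theta,0)=0$, depending only on $k$ and $d$, with the following property. The skew-symmetric part of every $(k,w)$-computable matrix equals $g(\theta,A)J$ for some member $g$ and some $\theta\in R^\mu$.*

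**Proof.** Consider the real algebra of polynomials $f+\mathrm ig$, where $f,g$ are real and $g(0)=0$. Since $AJ=JA$ and $AJ^2=-A$, the map
$$\pi(f+\mathrm ig)=f(A)+g(A)J$$
is an algebra homomorphism. It takes conjugation to transposition, and $1,x,\mathrm ix$ to $I,A,C$.

Suppose that the method forms the products $Y_1,\dots,Y_{k'}$, where $k'\le k$. Let $\mathcal V_j$ be the span of $I,A,C$, the stored matrices and their transposes just before $Y_j$ is formed. Let $\mathcal V_{k'+1}$ be this span at the end. Then
$$\mathcal V_1=\operatorname{span}\{I,A,C\},\qquad \mathcal V_{j+1}\subseteq\mathcal V_j+\operatorname{span}\{Y_j,Y_j^T\},\qquad\dim\mathcal V_j\le d.$$

We maintain polynomials $u_1,\dots,u_d$ whose images under $\pi$ span a space containing $\mathcal V_j$. Initially they are $1,x,\mathrm ix,0,\dots,0$. Both factors of $Y_j$ lie in $\mathcal V_j$. So $Y_j=\pi(u_{d+1})$, where $u_{d+1}$ is a product of two linear combinations of the $u_l$. This introduces $2d$ real parameters. Put $u_{d+2}=\overline{u_{d+1}}$.

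The space $\mathcal V_{j+1}$ is contained in the image of some $d$-dimensional subspace of $R^{d+2}$ under $c\mapsto\pi(\sum c_lu_l)$. Take a basis of this subspace in reduced echelon form, with nonpivot positions $a,b$. As the next list we may use
$$u_l+\theta'_lu_a+\theta''_lu_b,\qquad l\notin\{a,b\}.$$
This introduces $2d$ more parameters and one of finitely many choices of $a,b$.

The output needs $d$ further parameters, so there are at most $(4k+1)d$ in all. Once $k'$ and the pairs $a,b$ are fixed, its real and imaginary parts are polynomials with integer coefficients in $x$ and the parameters. □

**Lemma 4.2.** *Let $g(\theta,x)$ be a real polynomial in $\theta_1,\dots,\theta_\mu,x$ with $g(\theta,0)=0$. Let $\ell_0,\dots,\ell_\mu$ be distinct primes, and let $0<\delta<1$. For all sufficiently large integers $t$, no $\theta\in R^\mu$ satisfies*
$$\delta\le g(\theta,\ell_i^{\,t})\le2\qquad(i=0,\dots,\mu). \tag{8}$$

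**Proof.** Write $g=\sum_{j=1}^ec_j(\theta)x^j$, and put $c_0=1$ and $\Gamma=4e/\delta$. Suppose that $\lambda>0$ and $\delta\le g(\theta,\lambda)\le2$. Let $\xi=\max_{j\ge1}|c_j(\theta)\lambda^j|$, so that $\xi\ge\delta/e$.

If $\xi\le4$, the largest term is within a factor $\Gamma$ of $c_0\lambda^0=1$. If $\xi>4$, the other terms of $g$ have a sum of modulus at least $\xi/2$, so one of them has modulus in $[\xi/(2e),\xi]$. In both cases there are distinct $j,j'\in\{0,\dots,e\}$ with $c_j(\theta)\ne0$ and
$$\Gamma^{-1}\lambda^{j-j'}\le\left|\frac{c_{j'}(\theta)}{c_j(\theta)}\right|\le\Gamma\lambda^{j-j'}. \tag{9}$$

Assume that (8) has a solution $\theta^{(t)}$ for infinitely many $t$. After passing to a subsequence, the pair $(j_i,j_i')$ given by (9) for $\lambda=\ell_i^{\,t}$ is independent of $t$.

The $\mu+1$ rational functions $\rho_i=c_{j_i'}/c_{j_i}$ depend on $\mu$ variables. They therefore satisfy a nontrivial polynomial identity
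$$\sum_v\kappa_v\rho_0^{v_0}\cdots\rho_\mu^{v_\mu}=0,$$
with finitely many exponent vectors $v$ and nonzero real constants $\kappa_v$. Evaluate it at $\theta^{(t)}$. By (9), the modulus of the term indexed by $v$ lies between two positive constant multiples of
$$\Big(\prod_i\ell_i^{\,v_i(j_i-j_i')}\Big)^t.$$
Since $j_i\ne j_i'$, unique factorization shows that distinct $v$ give distinct bases. For large $t$, one term exceeds all the others together in modulus. This contradicts the identity. □

**Theorem 4.1.** *Let $n\ge2$ and $\mu=(4k+1)(2\min(k,w)+3)$.*

*(a) For every $\delta\in(0,1)$, there are integer data (7) such that, for all $k$ and $w$, every $(k,w)$-computable matrix $X$ satisfies*
$$\|X-J\|^2\ge(1-\delta)^2\left(1-\frac{\mu}{q}\right)\|J\|^2.$$

*(b) For every $\varepsilon>0$, there are real data (7) with all $\lambda_i\in[1,1+\varepsilon]$ such that $J$ is $(k,w)$-computable only if $\mu\ge q$.*

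**Proof.** (a) Only the case $\mu<q$ needs proof, and it involves finitely many polynomials from Lemma 4.1. Let $\lambda_i=\ell_i^{\,t}$, where $\ell_1,\dots,\ell_q$ are distinct primes. Choose $t$ so large that Lemma 4.2 applies to each of these polynomials and each choice of $\mu+1$ of the primes.

Then $|g(\theta,\lambda_i)-1|>1-\delta$ for at least $q-\mu$ indices, whatever $\theta$ is. Discarding the symmetric part of $X$, we obtain
$$\|X-J\|^2\ge2\sum_{i=1}^q\big(g(\theta,\lambda_i)-1\big)^2\ge2(q-\mu)(1-\delta)^2.$$
Since $\|J\|^2=2q$, this proves (a).

(b) Choose the $\lambda_i$ algebraically independent over $\mathbb Q$. If $X=J$, every $\lambda_i$ is a root of the nonzero polynomial $g(\theta,x)-1$. So all the $\lambda_i$ are algebraic over $\mathbb Q(\theta)$, whose transcendence degree is at most $\mu$. Hence $q\le\mu$. □

**Corollary 4.1.** *Let $m=n=p$, and let $w$ exceed a suitable absolute constant. The optimal worst-case number of products for solving Problems I and II by a product method with $w$ stored matrices is $\Theta(\sqrt n+n/w)$ as $n\to\infty$, uniformly in $w$. The lower bound already holds for consistent equations with $X_0=0$ and relative error $1/2$.*

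**Proof.** For the upper bound, use Theorem 3.1 with $s$ of order $\min(w,\sqrt n)$. For the lower bound, take $\delta=1/4$ in Theorem 4.1(a). Relative error at most $1/2$ forces $\mu\ge5q/9$. Hence both $(4k+1)(2k+3)$ and $(4k+1)(2w+3)$ are at least $5q/9$. □

## 5. The arithmetic cost of Problems I and II

We now allow access to individual entries, and count the operations $+,-,\times,\div$ and zero tests. Fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. The following also cost $O(n^\omega)$ operations [2,6]:

- inversion of a nonsingular matrix;
- factorization of a positive definite matrix as $L\Sigma L^T$, with $L$ unit lower triangular and $\Sigma$ diagonal;
- factorization of any matrix as $Q_1\operatorname{diag}(I,0)Q_2$, with $Q_1,Q_2$ nonsingular.

The last of these gives a full-rank factorization $D=D_1D_2$, and hence $D^\#=D_1(D_2D_1)^{-2}D_2$ for nonzero diagonalizable $D$. Only the Lyapunov equations need further work.

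Call $U$ *admissible* if it comes with a positive diagonal matrix $\Sigma$ such that $\Sigma U$ is symmetric positive definite. An admissible matrix has positive eigenvalues and a symmetric zero pattern, and its principal submatrices are admissible. If $Q$ is nonsingular and $Q^T\Sigma Q$ is diagonal, then $Q^{-1}UQ$ is admissible with this new weight. A matrix has *width* $b$ if it is block tridiagonal with $b\times b$ blocks.

**Lemma 5.1.** *Let $n\ge b\ge2$ be powers of two, and let $U$ be admissible of order $n$ and width $b$. In $O(n^2b^{\omega-2})$ operations, one can compute an admissible matrix $Q^{-1}UQ$ of width $b/2$. Both $Q$ and $Q^{-1}$ are obtained as products of $O((n/b)^2)$ factors, each differing from $I$ in one principal submatrix of order $b$.*

**Proof.** Partition $U$ into blocks of order $b/2$. Then $U_{ij}=0$ for $|i-j|>3$.

A block $U_{ij}$ with $j<i-1$ can be annihilated as follows. Choose a nonsingular $Q_0$ of order $b$ whose first $b/2$ columns span a space containing the columns of $\left[\begin{smallmatrix}U_{i-1,j}\\U_{ij}\end{smallmatrix}\right]$. Let $\Sigma_0$ be the part of the weight in block positions $i-1,i$, and factor $Q_0^T\Sigma_0Q_0=L\Sigma_1L^T$. Apply the similarity given by $Q_0L^{-T}$ in these two positions. This preserves admissibility. Since $L^T$ is upper triangular, it annihilates $U_{ij}$, and hence also $U_{ji}$.

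For $d=3$ and then $d=2$, we reduce the block bandwidth from $d$ to $d-1$. For $j=1,2,\dots$, annihilate the block $(j+d,j)$. Below the band, this can create only the block $(j+2d,j+d-1)$. Annihilating that block can create only $(j+3d,j+2d-1)$. Continue to the end of the matrix before increasing $j$. The first transformation mixes rows that vanish in the columns before $j$, and the later ones mix rows that also vanish in column $j$. So earlier zeros are kept.

There are $O((n/b)^2)$ transformations. Each affects $O(1)$ nonzero blocks and costs $O(b^\omega)$ operations. □

Applying $Q^{\pm1}$ or its transpose to $hb$ columns thus costs $O(hn^2b^{\omega-2})$. For small $b$, it is too expensive to apply $Q$ to all $n$ columns. The next proof avoids this by first lowering the rank of the right-hand side.

**Lemma 5.2.** *If $U,V$ are admissible of order $n$, then $UY+YV^T=H$ can be solved deterministically in $O(n^\omega)$ operations.*

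**Proof.** Pad $U,V$ with identity blocks and $H$ with zeros, so that $n$ is a power of two. All the equations below have admissible coefficients, so they are uniquely solvable. Let $t(n,b)$ be the worst-case cost of the following procedure when $U,V$ have width $b$, and let $t(n)=t(n,n)$.

*Step 1: $t(n,1)=O(n^2)$.* Split $U$ and $V$ into unreduced tridiagonal blocks. It suffices to treat a pair of blocks, of orders $n_1$ and $n_2$, in $O(n_1n_2)$ operations. After transposing if necessary, assume $n_1\ge n_2$. The rows of $Y$ satisfy
$$u_{i,i-1}y_{i-1}+y_i(u_{ii}I+V^T)+u_{i,i+1}y_{i+1}=h_i,$$
where $h_i$ is row $i$ of $H$, $y_0=y_{n_1+1}=0$, and $u_{n_1,n_1+1}:=1$.

Starting from any $y_1$, this recurrence costs $O(n_1n_2)$ and gives $y_{n_1+1}=y_1\psi(V^T)+z$. Here $\psi$ is a nonzero multiple of $\det(xI+U)$, and $z$ is found by taking $y_1=0$.

Compute $\chi=\det(xI-V)$ and $\psi\bmod\chi$ by their three-term recurrences, in $O(n_1n_2)$ operations. The roots of $\psi$ are negative and those of $\chi$ are positive. So Euclid's algorithm gives $\zeta$ with $\deg\zeta<n_2$ and $\zeta\psi\equiv1\pmod\chi$ in $O(n_2^2)$ operations. Horner's rule gives $y_1=-z\zeta(V^T)$ at the same cost. The recurrence then gives $Y$.

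*Step 2: two recurrences.* Apply Lemma 5.1 to obtain $U'=Q^{-1}UQ$ and $V'=Q'^{-1}VQ'$. Transforming $H$ and the solution directly gives, for a constant $c$,
$$t(n,b)\le t(n,b/2)+c\,(n/b)\,n^2b^{\omega-2}. \tag{10}$$

Alternatively, let $h$ be a power of two with $2\le h\le n/b$. Write $U=U_0+\Delta$ and $V=V_0+\Delta'$, where $U_0,V_0$ consist of the $h$ diagonal blocks of order $n/h$. The nonzero rows and columns of $\Delta,\Delta'$ lie in a set of at most $2hb$ indices. Let $E$ consist of the corresponding columns of $I$.

First solve $U_0Y_1+Y_1V_0^T=H$. This splits into $h^2$ equations of order $n/h$. Then
$$U(Y-Y_1)+(Y-Y_1)V^T=-\Delta Y_1-Y_1\Delta'^T=F_1F_2^T,$$
where
$$F_1=-(E,\;Y_1\Delta'^TE),\qquad F_2=(Y_1^T\Delta^TE,\;E)$$
have at most $4hb$ columns. Next solve the equation of width $b/2$
$$U'Y'+Y'V'^T=(Q^{-1}F_1)(Q'^{-1}F_2)^T.$$
We have $Y=Y_1+QY'Q'^T$. From this formula compute only $E^TY$ and $YE$, multiplying outwards from $E$. They determine $\Delta Y$ and $Y\Delta'^T$. Finally, recover $Y$ from
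$$U_0Y+YV_0^T=H-\Delta Y-Y\Delta'^T,$$
which again splits into $h^2$ equations of order $n/h$.

Outside the recursive calls, the factored transformations act on $O(hb)$ rows or columns, and every other product has a dimension of size $O(hb)$. After enlarging $c$,
$$t(n,b)\le t(n,b/2)+2h^2t(n/h)+c\,h\,n^2b^{\omega-2}. \tag{11}$$

*Step 3: summation.* Put $\eta=\omega-2$ and $h_j=2^{\lfloor\eta j/2\rfloor}\le2^j$. Choose a constant $j_0$ with $\sum_{j\ge j_0}2h_j^{-\eta}\le\frac12$. In particular, $h_j\ge2$ for $j\ge j_0$. At width $b=n/2^j$, use (10) if $j<j_0$, and (11) with $h=h_j$ otherwise.

Since $\sum_jh_j2^{-\eta j}$ converges, there is a constant $c_1$ with
$$t(n)\le c_1n^\omega+\sum_{j_0\le j<\log_2n}2h_j^2\,t(n/h_j).$$
If $t(n')\le2c_1n'^\omega$ for all powers of two $n'<n$, the sum is at most $c_1n^\omega$. By induction, $t(n)\le2c_1n^\omega$. □

**Theorem 5.1.** *For arbitrary real data, Problems I and II can be solved exactly and deterministically with $O(\max(m,n,p)^\omega)$ rational operations and zero tests. Conversely, the product of two $q\times q$ matrices can be read from the solution of one instance of Problem I with $(m,n,p)=(2q,3q,q)$.*

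**Proof.** Use the formulas of Algorithms 2.2 and 3.1, computing the group inverses by full-rank factorization. The Lyapunov coefficient $2V-I$ is admissible with weight $I$.

For the coefficient $U$ of Algorithm 2.2, we have $U=Z\operatorname{diag}(u_i)Z^{-1}$ with $u_i>0$, and $\Omega=Z^{-T}Z^{-1}$. So $\Omega U$ is symmetric positive definite. Factor $\Omega=L_0\Sigma L_0^T$. Then $L_0^TUL_0^{-T}$ is admissible with weight $\Sigma$, and it is the Lyapunov coefficient for the new unknown $L_0^TYL_0$. Lemma 5.2 therefore applies to both equations.

For the converse, given $D_1,D_2\in R^{q\times q}$, take
$$A=\begin{bmatrix}I&-D_1&0\\0&I&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\I\end{bmatrix},\qquad C=\begin{bmatrix}0\\D_2\end{bmatrix}.$$
Equation (1) says exactly that $X_{23}=D_2$ and $X_{13}=D_1D_2$, and it has skew-symmetric solutions. □

For square data, the whole solution thus has the same order of cost as one step of the iteration in [5].

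## 6. Examples for the methods

All calculations in this section are exact.

**Example 1.** Let $A=\operatorname{diag}(2,4,\dots,2^n)$, $B=I$ and $C=AX^*$, where $X^*$ is skew-symmetric with all entries above the diagonal equal to $1$. The solution is unique. The operator $\mathcal L(X)=MXN+NXM$ in (5) multiplies the entry $(i,j)$ by $4^i+4^j$, and these numbers are distinct for $i<j$.

Starting from zero, $k$ steps of the algorithm in [5] give a matrix $X$ in $\operatorname{span}\{F,\mathcal LF,\dots,\mathcal L^{k-1}F\}$. The same holds for unpreconditioned CGLS and LSQR on $SSR^{n\times n}$. Since $F=\mathcal LX^*$, the error is $X^*-X=f(\mathcal L)X^*$, with $f(0)=1$ and $\deg f\le k$. It vanishes only if $k\ge n(n-1)/2$.

For $n=1000$, these methods need at least $499\,500$ steps to terminate. Theorem 3.1 gives at most $1731$ products for every problem with this $n$.

**Example 2.** Let
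$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=I_2,\qquad C=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$
Algorithm 2.2 gives $P=I$, $K=0$, $U=\operatorname{diag}(1,4)$ and $LHL^T=J$. Hence $\overline X=J/5$ and $\|A\overline XB-C\|^2=4/5$. The equation is inconsistent, and $J/5$ is its least-squares skew-symmetric solution.

**Example 3.** With the same $J$, let $A=(I_2,0)$, $B=(I_2,I_2)^T$, $C=J$ and $X_0=0$. Algorithm 2.2 gives the solution
$$\overline X=\begin{bmatrix}0&J\\J&-2J\end{bmatrix}.$$
In Algorithm 3.1, $\Pi=I$ and $T=\frac12\operatorname{diag}(0,I_2)$. We obtain
$$W_1=\frac43\begin{bmatrix}0&0\\0&J\end{bmatrix},\qquad W_2=\frac23\begin{bmatrix}J&-J\\-J&J\end{bmatrix},\qquad \widehat X=\frac13\begin{bmatrix}2J&J\\J&0\end{bmatrix}.$$
The least-norm solution has $\|\widehat X\|^2=4/3$, compared with $\|\overline X\|^2=12$.
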